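# Characterizing the Regret Curve between Adversarial and Nonstationary Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified oracle of Chen, Yang and Zhang (2022) moves from the best fixed arm to the dynamic oracle as its switch budget $S$ grows. A policy in a given environment therefore has a whole regret curve $R(S)$. The known lower bound, of order $\sqrt{KST}$ for $K$ arms and $T$ periods, uses a different environment for each $S$. For $K$ at least of order $\log^3T$, we determine up to absolute constants which curves a single environment can force. We give a policy, knowing neither the switch budget nor the variational budget, such that $\sum_S(R(S)_+/S)^2=O(KT)$ in every environment. Its regret can thus reach the minimax order at only a bounded number of dyadic budgets. Conversely, every nondecreasing curve that satisfies this inequality and stays below the minimax dynamic regret can be forced on every policy.

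## 1. Introduction

A bandit policy is judged against a benchmark, and when rewards drift there are several to choose from. The adversarial literature uses the best fixed arm. The nonstationary literature uses the best arm of each period and limits the drift by a variational budget $V$. Chen, Yang and Zhang (2022) connect the two through an oracle whose arm sequence has at most $S$ constant pieces. Up to a logarithmic factor, the minimax regret against this oracle is

$$\Phi(S)=\sqrt{KT\min\{S,S^*\}},\qquad\text{where } S^* \text{ is } (V^2T/K)^{1/3}\text{ clipped to }[1,T/K].\tag{1}$$

They close by observing that $S$ changes the benchmark but not the reward that a policy collects. One run of a policy can be scored against all budgets, which raises two questions.

- **One policy for all budgets.** Can a policy attain $\Phi(S)$ for every $S$ at once? Chen et al. leave this open. M. Zhang (2026) shows that it can, up to a factor $\log^4T$.
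- **One environment for all budgets.** Can an environment force $\Phi(S)$ for every $S$ at once? The hard instances of Chen et al. are tailored to $S$, so their lower bound does not say.

The second question decides how far an answer to the first can be improved. If one environment were hard for all budgets, removing logarithms would end the matter. We show that with many arms no such environment exists. One policy stays well below $\Phi$ at most dyadic budgets, whatever the environment.

### 1.1. Our Results

Suppose that $K\ge16\lceil\log_2T\rceil^3$. Theorem 1 gives a policy whose regret curve satisfies, in every environment,

$$\sum_{S\ge1}\Big(\frac{R(S)_+}{S}\Big)^2\le CKT.\tag{2}$$

This implies $R(S)=O(\Phi(S))$ for every $S$, and it is stronger. Substituting $\Phi$ into the left side of (2) gives order $KT\log(2S^*)$. So (2) would not follow even from exact minimax optimality at every budget.

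Theorem 2 shows that nothing more can be gained. If $\varphi$ is nondecreasing, satisfies (2), and is at most $\sqrt{KTS^*}$, then every policy has an environment of variation at most $V$ in which $R(S)=\Omega(\varphi(S))$ for all $S$. Table 1 lists three consequences.

| Budgets that must be hard together | Largest multiple of $\Phi$ that one environment can force |
|---|---|
| One budget | $\Theta(1)$ |
| Any $d$ powers of two in $[1,S^*]$ | $\Theta(1/\sqrt d)$ |
| All budgets | $\Theta\big(1/\sqrt{\log(2S^*)}\big)$ |

*Table 1. Simultaneous lower bounds when $K\ge16\lceil\log_2T\rceil^3$.*

Both theorems hold for every $K\ge2$ if $K$ is replaced by $K+\log^3T$ in (2). They match only for $K=\Omega(\log^3T)$. Some condition on $K$ is necessary (Remark 2).

### 1.2. Related Literature

Auer et al. (2002) introduce the switching oracle for bandits and obtain regret $O(\sqrt{KST\log(KT)})$ for known $S$. Audibert and Bubeck (2010) refine the logarithm. The variational budget is due to Besbes, Gur and Zeevi (2014).

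For unknown $S$, Marinov and Zimmert (2021) rule out simultaneous optimality against adaptive adversaries. Against oblivious adversaries, Qian and Wei (2026) attain optimal static and dynamic regret together, for deterministic losses with a known number of changes. The closest work is M. Zhang (2026), who proves $R(S)=O(\sqrt{KST}\log^4T)$ for all $S$. Theorem 1 improves that bound for every $K$. These papers take the minimax rate at each budget as the target, whereas we ask how far below it the curve can be pushed. Our question is similar in spirit to superefficiency in statistics (Brown, Low and Zhao 1997).

Several of our ingredients are borrowed. Paying for exploration with negative regret is the central idea of Qian and Wei (2026). M. Zhang (2026) challenges a base learner and doubles a rate when an observable credit becomes large. We also use log-barrier mirror descent (Foster et al. 2016, Wei and Luo 2018), the duality of Siegmund (1976), and layering in the manner of online boosting (Beygelzimer et al. 2015). Hiding a good interval on an otherwise bad arm is a standard lower-bound device (Garivier and Moulines 2011). The main new step is an exploration scheme whose cost is paid once while its gains add up over all scales.

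## 2. Problem Formulation

Let $2\le K\le T$. An environment fixes means $\mu_{t,k}\in[0,1]$ before play begins. In period $t$ the agent pulls an arm $A_t\in[K]$ and observes $Y_{t,A_t}\in[0,1]$. Rewards have means $\mu_{t,k}$ and are independent across periods. Policies may randomize.

For an integer $S\ge1$, let $\mathcal O(S)$ be the maximum of $\sum_t\mu_{t,\alpha_t}$ over arm sequences $\alpha$ with at most $S$ constant pieces. The *regret curve* of a policy $\pi$ is

$$R^\pi(S;\mu)=\mathcal O(S)-\mathbb E\sum_{t=1}^T\mu_{t,A_t}.$$

It is nondecreasing in $S$ and may be negative. We abbreviate it to $R(S)$ and write $x_+=\max\{x,0\}$. Let $\mathcal L(V)$ be the set of environments with $\sum_{t<T}\max_k|\mu_{t+1,k}-\mu_{t,k}|\le V$.

A *target curve* is a bounded nondecreasing function $\varphi:\{1,2,\dots\}\to[0,\infty)$ that is not identically zero. The largest multiple of $\varphi$ that can be forced is

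$$F_V(\varphi)=\inf_\pi\ \sup_{\mu\in\mathcal L(V)}\ \inf_{S:\,\varphi(S)>0}\frac{R^\pi(S;\mu)}{\varphi(S)}.$$

We will express it through

$$\|\varphi\|_V=\max\bigg\{\Big(\frac1{KT}\sum_{S\ge1}\frac{\varphi(S)^2}{S^2}\Big)^{1/2},\ \frac{\sup_S\varphi(S)}{\sqrt{KTS^*}}\bigg\}.$$

**Remark 1.** For the step function $\varphi(S)=\mathbb I\{S\ge S_0\}$, the value $F_V(\varphi)$ is the minimax regret of Chen et al. (2022) at budget $S_0$.

Our agent knows only $K$ and $T$. The lower bound also allows her to know $V$ and $\varphi$. The letters $C,C_1,C_2,\dots$ denote absolute constants.

## 3. The Boosted Scouting Algorithm

Let $J=\lceil\log_2T\rceil$ and $\bar K=\max\{K,16J^3\}$. Duplicating an arm does not change the oracle, so we describe the algorithm assuming $K=\bar K$. We also assume $\bar K\le T$, since otherwise any policy satisfies Theorem 1.

The algorithm repeatedly improves a baseline by solving an *advantage problem*. In this problem, numbers $x_{t,k}\in[-1,1]$ are fixed in advance. In each round the learner either passes, which is action $0$ with $x_{t,0}=0$, or plays an arm $k$ and observes a sign $\xi_t\in\{-1,1\}$ with conditional mean $x_{t,k}$. Its gain is $G_t=\sum_{s\le t}x_{s,A_s}$.

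Algorithm 1 explores with *scouts*. A scout samples one arm and records the sum of its observations, called its height. It quits when the height is no longer positive, so it loses at most one unit. Scouts are launched at rate $\rho$ on each arm.

If an arm gains $2g$ over a short interval, about $\rho g$ scouts survive from the first half of the rise to its end. Exploiting the second half then earns order $\rho g^2$ in expectation. The same launches serve every size $g$, which is the source of the sum of squares in (2). High scouts sample less often, so that all scouts can share one pull per round.

Given $\rho\in[1/T,1/(4K)]$, define for $j\ge30$

$$g_j=\frac{2^{-j}}\rho,\quad a_j=\min\{j^2,J\},\quad b_j=\frac{a_j}K,\quad q_j=\frac{a_j^2}K,\quad\kappa_j=\frac4{b_jg_j}.$$

The set of *scales* is $\mathcal J=\{j\ge30:b_jg_j\ge2^{10}\}$. It is either empty or an interval starting at 30.

The heights $1,\dots,n$ consist of one band for each scale, with the largest $j$ at the bottom. Band $j$ has $\lceil4g_jq_j\rceil$ heights $h$, each with *rate* $q(h)=q_j$. Let $n_j$ be the top of band $j$, and call $\{1,\dots,n_j\}$ *window $j$*. Let $D$ be the Bregman divergence of

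$$\psi(p)=-\sum_{k\in[K],\,j\in\mathcal J}\kappa_j^{-1}\log(p_{k,j}+b_j).$$

**Algorithm 1: Scout$(\rho)$.** Start with no scouts, $p=0$ and score $U=0$. In each round:

1. If the rates of the scouts sum to more than $1/4$, *abort*: delete all scouts, freeze $U$, and pass from now on.
2. Call $(k,j)$ *active* if some scout of arm $k$ is in window $j$.
3. Draw one of the following mutually exclusive moves and play its arm. With the remaining probability, pass.
   - For each arm, with probability $\rho$, launch a scout at height 0 and select it.
   - Select each existing scout with probability equal to its rate.
   - Exploit each active pair $(k,j)$ with probability $p_{k,j}/2$.
4. If a scout was selected, add $\xi_t$ to its height. Delete it if the result is outside $\{1,\dots,n\}$.
5. Let $\omega_k$ be the total probability of playing $k$ in Step 3. Set $\hat x_{t,k}=\xi_t\mathbb I\{A_t=k\}/\omega_k$ and $v_{t,k,j}=\mathbb I\{(k,j)\text{ active}\}(\hat x_{t,k}-16\kappa_j)$.
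6. Add $\sum_{k,j}\big[p_{k,j}v_{t,k,j}+\kappa_j(p_{k,j}+b_j)^2v_{t,k,j}^2\big]$ to $U$.
7. Replace $p$ by the maximizer of $\langle p',v_t\rangle-D(p',p)$ over $p'\ge0$ with $\sum p'_{k,j}\le1$.

Algorithm 2 tunes $\rho$. A high score raises the rate, and a quiet stretch lowers it.

**Algorithm 2: Ladder$(H_0)$**, for an integer $1\le H_0\le T$.

1. Set $\Lambda=\sqrt{KH_0}$, $\rho_m=2^m/\Lambda$ and $H_m=\lceil2^{-m}H_0\rceil$. The *levels* are the integers $m\ge0$ with $\rho_m\le1/(4K)$. If there are none, always pass. Otherwise start at level 0.
2. At level $m$, run a fresh copy of Scout$(\rho_m)$. This run is an *epoch*.
3. End the epoch with a *success* as soon as $U\ge8000\Lambda$, and otherwise with a *timeout* after $H_m$ rounds.
4. Move up one level after a success and down one after a timeout, staying put if that level does not exist. Return to Step 2.

One ladder recovers only a small constant fraction of a baseline's regret. Algorithm 3 therefore stacks ladders, each using the next as its baseline.

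**Algorithm 3: Boosted Scouting.** Set $c=2^{-47}$ and $\delta_i=c(1-c)^{i-1}$ for $i\ge1$. Layer $i$ is *live* if $\delta_iT\ge1$, in which case it runs Ladder$(\lceil\delta_iT\rceil)$. The other layers always recommend $B_t^i=1$. In period $t$:

1. Process the live layers in decreasing order of $i$. Layer $i$ draws its next move and a fair coin. If the move plays an arm $k$ and the coin shows heads, set $B_t^i=k$. Otherwise set $B_t^i=B_t^{i+1}$.
2. Independently draw an *owner*, equal to $i$ with probability $\delta_i$. Pull its recommendation and observe the reward $Y$.
3. If the owner is live, it completes its round. If its move played an arm, draw a sign equal to $+1$ with probability $Y$, reverse it if the owner's coin showed tails, and return it as $\xi$.
4. All other layers discard their draws and keep their states.

### 3.1. Regret Analysis of Algorithm 3

**Theorem 1.** *In every environment, the regret curve of Algorithm 3 satisfies*

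$$\sum_{S\ge1}\Big(\frac{R(S)_+}S\Big)^2\le C\bar KT.$$

*Moreover, for every $V\ge0$, $\mu\in\mathcal L(V)$ and $S\ge1$, we have $R(S)\le C\sqrt{\bar KT\min\{S,S^*\}}$.*

The proof is in Appendix A. It rests on a trade between budgets. Suppose that a baseline has regret of the minimax order at many dyadic budgets. The next layer then earns an amount proportional to the sum of the squared normalized regrets. This gain lowers the whole curve, and it makes the regret negative at all but the largest few of those budgets.

## 4. Lower Bound

**Theorem 2.** *Let $2\le K\le T$ and $V\ge0$, and let $\varphi$ be a target curve with $\|\varphi\|_V\le1$. For every policy $\pi$ there is an environment $\mu\in\mathcal L(V)$ with Bernoulli rewards such that*

$$R^\pi(S;\mu)\ge\varphi(S)/6400\qquad\text{for all }S\ge1.$$

Appendix B gives the proof. The construction has one safe arm and batches of unequal lengths determined by $\varphi$. In each batch the other arms are slightly worse than the safe arm, except for one hidden interval on one arm. The oracle collects as many hidden intervals as its budget allows.

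For a single budget, it would suffice that the agent misses a constant fraction of each interval. Here that is not enough, because her gains on many short intervals would erase her regret at small budgets. We arrange that searching has nonpositive expected profit in every batch.

**Corollary 1.** *If $16J^3\le K\le T$, then $F_V(\varphi)=\Theta(1/\|\varphi\|_V)$ for every $V\ge0$ and every target curve $\varphi$, with absolute constants.*

*Proof.* For the lower bound, apply Theorem 2 to $\varphi/\|\varphi\|_V$. For the upper bound, Theorem 1 gives $\|R_+\|_V=O(1)$ on $\mathcal L(V)$. If $R_+\ge\theta\varphi$ with $\theta>0$, then $\theta\|\varphi\|_V\le\|R_+\|_V$. ∎

**Remark 2.** Theorem 1 is false with $K$ in place of $\bar K$ when $K=o(\log T)$. Draw all means independently and uniformly from $\{0,1\}$. Every policy earns $T/2$ on average. For $S\le T$, choosing the better of two arms on each of $S$ nearly equal batches gives $\mathbb E\,\mathcal O(S)\ge T/2+\Omega(\sqrt{ST})$. By Jensen's inequality, some environment has $\sum_S(R(S)_+/S)^2=\Omega(T\log T)$.

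## 5. Examples

The constants in Algorithm 3 are far too large for simulation to be informative, so we illustrate Corollary 1 by calculation. Assume $K\ge16J^3$.

**All budgets.** We have $\|\Phi\|_V^2=\sum_S\min\{S,S^*\}/S^2=\Theta(\log(2S^*))$. This gives the last row of Table 1. Each point of the phase-transition curve (1) is tight, but the curve as a whole is too high by a factor of order $\sqrt{\log(2S^*)}$.

**Several budgets.** Let $\mathcal D$ consist of $d$ powers of two in $[1,S^*]$. Set $\varphi(S)=\max_{S'\in\mathcal D}\sqrt{KS'T}\,\mathbb I\{S\ge S'\}$. Then $d/2\le\|\varphi\|_V^2\le2d$, which gives the middle row. In particular, in any environment, Algorithm 3 has $R(S)\ge\theta\sqrt{KST}$ at only $O(\theta^{-2})$ dyadic budgets in $[1,S^*]$.

**A sharp exponent.** For $\beta\in[0,1]$, let $\varphi(S)=\Phi(S)/\log^\beta(e^2\min\{S,S^*\})$. A constant multiple of this curve can be forced, uniformly in $S^*$, if and only if $\beta>1/2$.

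## 6. Future Directions

The characterization remains open for $K=o(\log^3T)$. Remark 2 shows that an additive term of order $\log T$ is needed in $\bar K$, while our proof uses $\log^3T$. The example in that remark has variation of order $T$. It is therefore possible that (2) holds even for two arms when $V$ is much smaller than $T$. A simpler policy with moderate constants would also be valuable.

## Appendix A. Proofs of Upper Bounds

Until the last step we assume $16J^3\le K\le T$. In A.1–A.3, Scout$(\rho)$ runs for $H\le T$ rounds and $\tau\in[H]$ is a stopping time. For the analysis, the run continues after $\tau$.

For $j\in\mathcal J$ we have $g_j\ge2^{10}$, so $2^j\le1/\rho\le T$. The definitions then give

$$j\le a_j\le J,\qquad\kappa_j\le2^{-8},\qquad\sum_{j\in\mathcal J}\frac1{a_j}\le2,\qquad2Jq_j\le\frac18,$$

$$4g_j\le\sum_{h\le n_j}\frac1{q(h)}\le10g_j,\qquad K\rho n\le5\sum_{j\ge30}2^{-j}j^4\le\frac1{32}.\tag{3}$$

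Also, $q(h)\ge q_j$ throughout window $j$.

### A.1. The scouts

**Lemma 1.** *Condition on the history before round $s$. Fix $m\le2J$ arm–height pairs $(k_i,h_i)$, possibly with repetitions. Consider the ordered $m$-tuples of distinct scouts, launched in round $s$ or later, that occupy these pairs at the end of a given round. Their expected number is at most $\prod_i\rho/q(h_i)$.*

*Moreover, the unconditional probability of an abort is at most $T^{-3}$.*

*Proof.* We use induction on the round, for all $m$ together, counting the empty tuple once. An abort leaves no scouts, so it can only lower the count. Write $\Pi$ for the claimed bound and $\theta_i=(1+x_{t,k_i})/2$.

At most one scout moves in round $t$. Tuples in which no member moved contribute at most $\Pi(1-\sum_iq(h_i))$, where the factor is nonnegative. Tuples whose $i$th member arrived from below, or was just launched, contribute at most $\Pi q(h_i)\theta_i$. Those whose $i$th member arrived from above contribute at most $\Pi q(h_i)(1-\theta_i)$. These terms sum to $\Pi$.

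Now take $s=1$ and $m=2J$, and sum the product of the rates over all ordered $m$-tuples of distinct scouts. This sum has expectation at most $(K\rho n)^m\le32^{-m}$. If the total rate exceeds $1/4$, the sum is at least $(1/4-1/8)^m$. So each round triggers an abort with probability at most $4^{-m}\le T^{-4}$. ∎

For the next lemma only, suppose that after an abort the launches and scouts continue independently, with their usual transition probabilities. Call this the *continued process*.

**Lemma 2.** *Fix an arm $k$, a scale $j$ and an interval of $L$ rounds. Suppose that the partial sums $X_1,\dots,X_L$ of $x_{t,k}$ over the interval lie in $[0,4g_j]$. In the continued process, count the scouts of arm $k$ that are launched in the interval and stay in window $j$ through its end. Given the earlier history, their expected number is within $2\rho\sqrt{L/q_j}$ of $\rho X_L$.*

*Proof.* Number the rounds $1,\dots,L$, and put $X_0=0$ and $\theta_t=(1+x_{t,k})/2$. Let $\rho y_t(h)/q(h)$ be the expected number of scouts at height $h$ after round $t$, among those launched on arm $k$ in the interval that have not left the window. Then $y_0(h)=0$ and

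$$y_t(h)=(1-q(h))y_{t-1}(h)+q(h)\big[\theta_ty_{t-1}(h-1)+(1-\theta_t)y_{t-1}(h+1)\big]$$

for $1\le h\le n_j$, with boundary values $y_t(0)=1$ and $y_t(n_j+1)=0$.

Consider a chain $\eta_t$ on $\{0,\dots,n_j\}$ started at 0. It moves from $h-1$ to $h$ with probability $\theta_tq(h)$, and from $h$ to $h-1$ with probability $(1-\theta_t)q(h)$. The probabilities $\mathbb P(\eta_t\ge h)$ satisfy the same recursion, so they equal $y_t(h)$. The expected count is therefore $\rho\,\mathbb Ed_L$, where $d_t=\sum_{h\le\eta_t}1/q(h)$.

At interior states, the conditional mean of $d_t-d_{t-1}$ is $x_{t,k}$. At state 0 it is at least $x_{t,k}$, and there $d_{t-1}\le X_{t-1}$. At state $n_j$ it is at most $x_{t,k}$, and there $d_{t-1}\ge X_{t-1}$ by (3). Hence

$$\mathbb E\big[(d_{t-1}-X_{t-1})(d_t-d_{t-1}-x_{t,k})\big]\le0.$$

Also $\mathbb E(d_t-d_{t-1}-x_{t,k})^2\le2/q_j+2\le4/q_j$. Summing gives $\mathbb E(d_L-X_L)^2\le4L/q_j$. ∎

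### A.2. The score

**Lemma 3.**

*(a) On every sample path, for any disjoint intervals $I\subseteq[t]$ with labels $(k_I,j_I)$,*

$$U_t\ge\sum_I\Big(\sum_{s\in I}v_{s,k_I,j_I}-\frac{g_{j_I}}4\Big).$$

*In particular, $U_t\ge0$.*

*(b) The score increases by at most $K$ in one round.*

*(c) $\mathbb EU_\tau\le2\,\mathbb EG_\tau+1000\rho KH$.*

*Proof.* We drop coordinate indices where possible. An active pair has $\omega_k\ge q_j+p/2\ge(p+b)/2$. Hence every pair satisfies

$$(p+b)|v|\le2\,\mathbb I\{A_t=k\}+(p+b)/16,\tag{4}$$

and $z=\kappa(p+b)v$ satisfies $|z|\le1/2$.

(a) Optimality in Step 7 gives, for every feasible $u$,

$$\langle u-p_{s+1},v_s\rangle\le D(u,p_s)-D(u,p_{s+1})-D(p_{s+1},p_s).$$

Each coordinate contributes to $\langle p_{s+1}-p_s,v_s\rangle-D(p_{s+1},p_s)$ at most

$$\kappa^{-1}\sup_{r>0}\big[(z-1)(r-1)+\log r\big]=\kappa^{-1}\big[-z-\log(1-z)\big]\le z^2/\kappa.$$

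Therefore

$$\langle u,v_s\rangle\le U_s-U_{s-1}+D(0,p_s)-D(0,p_{s+1})+\langle u,\nabla\psi(p_{s+1})-\nabla\psi(p_s)\rangle.$$

Take $u$ to be the unit vector of $(k_I,j_I)$ for $s\in I$, and zero outside the intervals. Sum over $s\le t$. The divergences contribute at most $D(0,p_1)=0$. The last term telescopes on each interval to at most $g_{j_I}/4$, because $\partial_{k,j}\psi\in[-g_j/4,0]$.

(b) By (4), the increment is at most $\frac32\sum(p+b)|v|\le\frac32\big(2J+(1+J^2)/16\big)\le K$.

(c) For an active pair, the conditional mean of $v^2$ is at most $4/\omega_k$, and

$$(p+b)^2/\omega_k\le4p+2b^2/q_j=4p+2/K.$$

So the conditional mean of the score increment is at most $\sum_{\rm active}(p_{k,j}x_{t,k}+8\kappa_j/K)$. The first part is twice the expected gain from exploitation moves.

By Lemma 1 and (3), the pair $(k,j)$ is active with probability at most $10\rho g_j$. The second part thus has expected total at most $320\rho H\sum_j1/b_j\le640\rho KH$.

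Finally, the observations of each launched scout sum to at least $-1$ at all times. Launch and scout moves therefore contribute at least $-\rho KH$ to $\mathbb EG_\tau$. Optional stopping gives (c). ∎

### A.3. One epoch serves all scales

Let $\alpha=(\alpha^j)$ be a finite family of deterministic sequences in $\{0,\dots,K\}$, indexed by distinct integers $j\ge30$. The values $\alpha_0^j$ are arbitrary. Define

$$f_t(\alpha,\rho)=\sum_j\Big[2^{-j}x_{t,\alpha_t^j}-\frac{3\cdot4^{-j}}\rho\,\mathbb I\{\alpha_t^j\ne\alpha_{t-1}^j\}\Big].$$

**Lemma 4.** *With $C_1=2^{13}$,*

$$\mathbb E\sum_{t\le\tau}f_t(\alpha,\rho)\le C_1\big(\mathbb EU_\tau+\rho KH+1/\rho\big).$$

*Proof.* **Step 1: cutting the sequences into rises.** Fix an index $j\in\mathcal J$ of the family. Cut each maximal constant stretch of $\alpha^j$ into segments from left to right. A segment is completed as soon as the sum of $x_{t,\alpha_t^j}$ over one of its suffixes reaches $2g_j$. Call the shortest such suffix a *rise* of scale $j$, size $g_j$ and *mass* $\rho g_j^2$.

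Rises are deterministic, and those of one scale are disjoint. Every interval inside a segment has sum at most $2g_j+1$. By minimality, the partial sums of a rise lie in $[0,2g_j+1]$.

Suppose that $N_j$ rises of scale $j$ end by time $\tau$, and that $\alpha^j$ switches $W_j$ times in rounds $2,\dots,\tau$. Then

$$2^{-j}\sum_{t\le\tau}x_{t,\alpha_t^j}\le3\rho g_j^2(N_j+W_j+1).$$

Since $\rho g_j^2=4^{-j}/\rho$, the penalty in $f_t$ cancels the term in $W_j$.

Call a rise *short* if its length is at most $2^{-10}b_jg_j^2$. Each scale has at most $2^{10}H/(b_jg_j^2)$ other rises, and together these contribute at most $6\cdot2^{10}\rho KH$. The first $j\ge30$ outside $\mathcal J$ has $2^{-j}<2^{10}\rho K$, so the indices outside $\mathcal J$ contribute at most $2^{11}\rho KH$. Writing $M$ for the total mass of short rises that end by time $\tau$, we obtain

$$\sum_{t\le\tau}f_t(\alpha,\rho)\le3M+2^{13}\rho KH+1/\rho.\tag{5}$$

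Call a short rise *crowded* if the short rises ending in it have total mass above $1/\rho$. At most $\rho M$ crowded rises of scale $j$ end by time $\tau$, and their mass is at most $4^{-j}M$. Let $\mathcal N$ be the set of short, uncrowded rises $I=[s_I,e_I]$, with sizes $g_I$. Then

$$\mathbb EM\le2\Sigma,\qquad\text{where }\ \Sigma=\sum_{I\in\mathcal N}\rho g_I^2\,\mathbb P(\tau\ge s_I).\tag{6}$$

**Step 2: caught rises increase the score.** Fix $I=[s,e]\in\mathcal N$, with arm $k$, scale $j$, size $g$ and length $L$. Let $u$ be the last round of $I$ at which its partial sum is at most $g$. That partial sum exceeds $g-1$. The *tail* $(u,e]$ has partial sums in $[0,g+2]$ and total at least $g$.

Let $Z_I$ count the scouts of arm $k$ that are launched in $[s,u]$ and stay in window $j$ through round $e$. Let

$$\zeta_I=\sum_{u<t\le e}\mathbb I\{(k,j)\text{ active in round }t\}(\hat x_{t,k}-x_{t,k}).$$

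A scout is *attached* to $I'\in\mathcal N$ at time $t\in I'$ if it was launched during $I'$ on the arm of $I'$, and it lies in the window of the scale of $I'$ after round $t$. The rise $I$ is *caught* if all of the following hold:

- $e\le\tau$ and $Z_I=1$;
- no scout other than the one counted by $Z_I$ is attached to any rise of $\mathcal N$ at time $e$;
- $\zeta_I\ge-g/4$.

If $I$ is caught, then $(k,j)$ is active throughout its tail. Since $16\kappa_jL\le g/16$, the sum of $v_{t,k,j}$ over the tail is at least $g-g/4-g/16\ge g/2$.

Rises caught by different scouts have disjoint tails. Otherwise, when the first of the two rises ended, the other scout would be attached to its own rise. A single scout catches at most one rise of each scale, because that rise must contain its launch time. Keeping only the largest rise caught by each scout therefore retains at least half of the total size. Lemma 3(a), applied to the retained tails, gives

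$$8U_\tau\ge\sum_{I\text{ caught}}g_I.\tag{7}$$

**Step 3: the probability of a catch.** Let $Q_I$ count the ordered pairs of distinct scouts such that, at time $e$, the first is attached to $I$ and the second to some rise of $\mathcal N$. Then $Z_I-Q_I\le0$ unless $Z_I=1$ and no other scout is attached. Hence

$$\mathbb I\{I\text{ caught}\}\ge\mathbb I\{\tau\ge s\}\big(Z_I-Q_I-\mathbb I\{\zeta_I<-g/4\}\big)-\mathbb I\{\tau\in I\}.\tag{8}$$

The event $\{\tau\ge s\}$ is determined before round $s$. We bound the three terms in the bracket in turn.

First, apply Lemma 2 to $I$ and to its tail, and subtract. Since $L/q_j\le2^{-10}g^2/a_j$, the conditional mean of $Z_I$ in the continued process is at least $\rho(g-1-g/8)\ge\frac34\rho g$. The true count differs only after an abort, and then by at most $T$. So

$$\mathbb E[Z_I;\tau\ge s]\ge\tfrac34\rho g\,\mathbb P(\tau\ge s)-T^{-2}.$$

Second, for each $I'\in\mathcal N$ containing $e$, apply Lemma 1 with $m=2$ from round $\min\{s,s_{I'}\}$. With (3), this gives

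$$\begin{aligned}\mathbb E[Q_I;\tau\ge s]&\le\sum_{I'\ni e}100\rho^2g\,g_{I'}\,\mathbb P(\tau\ge\min\{s,s_{I'}\})\\&\le\tfrac18\rho g\,\mathbb P(\tau\ge s)+100\rho^2g\sum_{I'\ni e}g_{I'}\,\mathbb P(\tau\in I').\end{aligned}$$

The second line uses two facts. At most one rise of each scale contains $e$, so $\sum_{I'\ni e}\rho g_{I'}\le2^{-29}$. Also, $s_{I'}\le\tau<s$ implies $\tau\in I'$.

Third, we use the inequality of Freedman (1975). A martingale starting at 0, with increments bounded in absolute value by $r$ and total conditional variance at most $\sigma^2$, ends below $-\lambda$ with probability at most $\exp(-\lambda^2/(2\sigma^2+2r\lambda/3))$. For $\zeta_I$ we may take $r=2/q_j\le2^{-9}g/a_j$ and $\sigma^2=L/q_j\le2^{-10}g^2/a_j$. Given the history before round $s$, the probability that $\zeta_I<-g/4$ is thus at most $e^{-27a_j}\le2^{-j}/8=\rho g/8$.

Substituting into (8),

$$\mathbb P(I\text{ caught})\ge\tfrac12\rho g\,\mathbb P(\tau\ge s)-T^{-2}-\mathbb P(\tau\in I)-100\rho^2g\sum_{I'\ni e}g_{I'}\mathbb P(\tau\in I').$$

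**Step 4: summation.** Multiply by $g_I$ and sum over $I\in\mathcal N$. Each $I'$ is uncrowded, so $\sum_{I:\,e_I\in I'}\rho g_I^2\le1/\rho$. The three error terms therefore total at most

$$T^{-2}\sum_Ig_I+101\sum_Ig_I\,\mathbb P(\tau\in I)\le\frac JT+101\sum_{j\ge30}g_j\le\frac1\rho.$$

By (7), $8\,\mathbb EU_\tau\ge\Sigma/2-1/\rho$. Combining this with (5) and (6) proves the lemma. ∎

### A.4. The ladder

**Lemma 5.** *Run Ladder$(H_0)$ for any fixed number $T'$ of rounds, and let $G$ be its gain. Let $(\alpha^j)$ be a finite family of deterministic sequences indexed by distinct integers $j\ge0$, where $\alpha^j$ has at most $S_j$ pieces. For every $\rho\ge1/\Lambda$,*

$$\mathbb EG\ge2c\sum_j2^{-j}\sum_{t\le T'}x_{t,\alpha_t^j}-C_2\Big(\rho K(H_0+T')+\frac1\rho\sum_j4^{-j}S_j\Big).$$

*Proof.* If $\rho>1/(8K)$, the claim follows from $G\ge-T'$ once $C_2\ge24$. Otherwise there is a level $r$ with $\rho\le\rho_r<2\rho$. At every level, $\rho_mKH_m\le2\Lambda$ and $1/\rho_m\le\Lambda$. Also $K\le\Lambda$.

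We apply Lemmas 3 and 4 to each epoch, conditionally on the history at its start. Where necessary, extend $x$ by zeros after round $T'$ and keep the sequences constant there. Put $E=\Lambda(1+T'/H_0)$.

Let $N$ be the number of epochs and $W$ the sum of their final scores. Scores are nonnegative, so there are at most $W/(8000\Lambda)$ successes. There are no more timeouts at positive levels than successes. There are at most $T'/H_0$ timeouts at level 0, and at most one epoch is unfinished. Hence $\Lambda N\le W/4000+E$. Lemma 3(c) gives $\mathbb EW\le2\,\mathbb EG+2000\Lambda\,\mathbb EN$, and therefore

$$\mathbb EW\le4\,\mathbb EG+4000E.\tag{9}$$

Increase all indices of the family by 30, call the result $\alpha$, and set $\alpha_0^j=\alpha_1^j$. We bound $\mathbb E\sum_tf_t(\alpha,\rho_r)$ epoch by epoch.

At a level $m\ge r$ we have $f_t(\alpha,\rho_r)\le f_t(\alpha,\rho_m)$. By Lemma 4, these epochs contribute at most

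$$C_1\mathbb E(W+3\Lambda N)\le C_1(2\,\mathbb EW+3E).$$

At a level $m<r$, let $\alpha'$ be $\alpha$ with its indices increased by $r-m$. Then $f_t(\alpha,\rho_r)=2^{r-m}f_t(\alpha',\rho_m)$. By Lemma 3(b), the final score is at most $8001\Lambda$. So each such epoch contributes at most $8004C_12^{r-m}\Lambda$ in conditional expectation.

Let $N_m$ and $N_m^-$ count the epochs and the timeouts at level $m$. After a success at level $m<r$, the ladder can return to $m$ only through a timeout at level $m+1$. Thus $N_m\le1+N_m^-+N_{m+1}^-$. Since $\sum_m2^{-m}N_m^-\le T'/H_0$, we get

$$\Lambda\sum_{m<r}2^{-m}N_m\le3E.$$

Adding the two cases and using (9),

$$\mathbb E\sum_{t\le T'}f_t(\alpha,\rho_r)\le8C_1\mathbb EG+C\,2^rE.$$

Finally, $2^rE=\rho_rK(H_0+T')$ and $2^{-30}/(8C_1)=2c$. Rearranging proves the lemma. ∎

### A.5. Proof of Theorem 1

For each layer define

$$r_i(S)=\mathcal O(S)-\mathbb E\sum_t\mu_{t,B_t^i},\qquad\Gamma_i=r_{i+1}(S)-r_i(S),\qquad u_i=\sqrt{KT/\delta_i}.$$

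The improvement $\Gamma_i$ does not depend on $S$. The owner is independent of the current recommendations, so $R(S)=\sum_i\delta_ir_i(S)$.

**Step 1: the improvement made by one layer.** Fix a live layer $i$. Condition on all owners and on all draws and feedback of the layers with index greater than $i$. Those layers do not depend on layer $i$. On the periods it owns, layer $i$ then faces an advantage problem with the fixed numbers $x_{t,k}=\mu_{t,k}-\mu_{t,B_t^{i+1}}$. Indeed, its feedback has mean

$$\tfrac12(2\mu_{t,k}-1)+\tfrac12(1-2\mu_{t,B_t^{i+1}})=x_{t,k}.$$

Take finitely many budgets $S_j$, indexed by distinct $j\ge0$, and put $\sigma^2=1+\sum_j4^{-j}S_j$. Apply Lemma 5 with $\rho=\sigma/\Lambda$ to the optimal sequences for these budgets, restricted to the owned periods. Restriction does not increase the number of pieces.

Now remove the conditioning. The expected gain is $2\delta_i\Gamma_i$, and the sum along the $j$th sequence has expectation $\delta_ir_{i+1}(S_j)$. Also $\mathbb ET'=\delta_iT\le H_0\le2\delta_iT$. With $C_3=3C_2$, we obtain

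$$\Gamma_i\ge c\sum_j2^{-j}r_{i+1}(S_j)-C_3u_i\Big(1+\sum_j4^{-j}S_j\Big)^{1/2}.\tag{10}$$

**Step 2: a bound at each budget.** We claim that $r_i(S)\le C_4u_i\sqrt S$ with $C_4=3C_3/c$. A layer that is not live has $r_i(S)\le T\le u_i$. For live layers, use downward induction on $i$ and apply (10) with the single index $j=0$:

$$r_i(S)\le(1-c)r_{i+1}(S)+C_3u_i\sqrt{2S}\le\big(\sqrt{1-c}\,C_4+\sqrt2\,C_3\big)u_i\sqrt S\le C_4u_i\sqrt S.$$

**Step 3: the sum of squares.** Fix a live layer $i$ and an integer $L\ge0$. For $0\le l\le L$, put

$$y_l=\frac{r_{i+1}(2^l)_+}{2^{l/2}u_i},\qquad z_l=\frac{r_i(2^l)_+}{2^{l/2}u_i}.$$

We show that $\|z\|_2\le C_5$. We may assume $z\ne0$. Let $l_0$ be the first index with $z_{l_0}>0$. By Step 2,

$$\Gamma_i<r_{i+1}(2^{l_0})\le2C_4\,2^{l_0/2}u_i.\tag{11}$$

Let $\bar y=(\sum_{l\ge l_0}y_l^2)^{1/2}$, and suppose $\bar y>0$. For each $l\ge l_0$ with $y_l>0$, set $w_l=2^{(l_0-l)/2}y_l/\bar y\le1$. Assign $l$ to the class $j\ge0$ for which $2^{-j}\le w_l<2^{1-j}$.

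Let $l_j$ be the largest member of a nonempty class $j$, and put $S_j=2^{l_j}$. Every member $l$ of the class has $y_l^2\le4\cdot2^{l-l_j}y_{l_j}^2$. Hence $\sum_jy_{l_j}^2\ge\bar y^2/8$, and

$$\sum_j2^{-j}r_{i+1}(S_j)\ge\frac{2^{l_0/2}u_i}{2\bar y}\sum_jy_{l_j}^2\ge\frac{2^{l_0/2}u_i\,\bar y}{16},\qquad\sum_j4^{-j}S_j\le\sum_lw_l^22^l=2^{l_0}.$$

So (10) gives $\Gamma_i\ge(c\bar y/16-\sqrt2C_3)2^{l_0/2}u_i$. Comparing with (11),

$$\bar y\le16(2C_4+\sqrt2C_3)/c.$$

This bound also holds if $\bar y=0$.

The empty family in (10) gives $\Gamma_i\ge-C_3u_i$, so $z_l\le y_l+C_32^{-l/2}$. Since $z_l=0$ for $l<l_0$, we conclude that $\|z\|_2\le\bar y+\sqrt2C_3\le C_5$. Now let $L\to\infty$. A layer that is not live satisfies $\|z\|_2\le\sqrt2$ directly.

By the triangle inequality in $\ell^2$,

$$\Big(\sum_{l\ge0}2^{-l}R(2^l)_+^2\Big)^{1/2}\le C_5\sum_i\delta_iu_i=C_5\sqrt{KT}\sum_i\sqrt{\delta_i}=O(\sqrt{KT}).$$

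The curve $R$ is nondecreasing and $\sum_{2^{l-1}<S\le2^l}S^{-2}\le2^{1-l}$. This proves the first assertion.

**Step 4: the variational budget.** We now distinguish the original $K$ from $\bar K$. Monotonicity and $\sum_{S'\ge S}(S')^{-2}\ge1/S$ turn the first assertion into $R(S)=O(\sqrt{\bar KST})$. It remains to show $R(S)=O(\sqrt{\bar KTS^*})$.

If $S^*=T/K$, this follows from $R(S)\le T$. Otherwise $S^*\ge(V^2T/K)^{1/3}$, so $VT/S^*\le\sqrt{KTS^*}$. Split the horizon into $S'=\lceil S^*\rceil$ batches of length at most $2T/S'$. In each batch, use the arm that is best in its first period. Against the dynamic oracle, this loses at most twice the batch's variation in each period. Thus, for every $S$,

$$R(S)\le R(S')+4VT/S'=O\big(\sqrt{\bar KTS^*}\big).\qquad∎$$

## Appendix B. Proofs of Lower Bounds

*Proof of Theorem 2.*

**The instances.** Let $n=\lfloor S^*/64\rfloor$ and $\epsilon_0=\frac1{16}\sqrt{K/T}$. For $1\le i\le n$, set

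$$d_i=\frac{\varphi(8i)}{8i},\qquad\Delta_i=\Big\lfloor\frac{d_i^2/K+T/n}{64}\Big\rfloor,\qquad\epsilon_i=\frac1{16}\sqrt{\frac K{\Delta_i}}.$$

Since $T/n\ge64K$, we have $\Delta_i\ge K$ and $\Delta_i\ge(d_i^2/K+T/n)/128$. Consequently

$$\epsilon_i\le\min\Big\{\frac1{16},\sqrt{\frac{Kn}T}\Big\},\qquad\epsilon_i\Delta_i\ge\frac1{200}\max\Big\{d_i,\sqrt{\frac{KT}n}\Big\}.\tag{12}$$

Batch $i$ consists of 16 consecutive blocks of length $\Delta_i$. Because $\sum_id_i^2\le KT$, these batches have total length at most $T/2$. Place them at the end of the horizon. The first $T_0\ge T/2$ periods form batch 0.

Draw a safe arm $k^*$ uniformly, and give it mean $1/2$ throughout. In batch $i\ge0$, the other arms have mean $1/2-\epsilon_i$, with one exception in each batch $i\ge1$. There we independently draw one of the $N=16(K-1)$ pairs consisting of a block and an arm other than $k^*$. This *hidden pair* has mean $1/2+\epsilon_i$. All rewards are Bernoulli.

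If $n=0$, the environment is stationary. If $n\ge1$, then $S^*\le(V^2T/K)^{1/3}$, and the variation is at most

$$\epsilon_0+6\sum_{i=1}^n\epsilon_i\le7n^{3/2}\sqrt{K/T}\le V.$$

So every instance belongs to $\mathcal L(V)$.

**Batch 0.** Compare with the environment in which all arms have mean $1/2-\epsilon_0$. The divergence of a Bernoulli$(1/2-\epsilon_0)$ law from a Bernoulli$(1/2)$ law is at most $4\epsilon_0^2$. By the chain rule, the divergence between the histories of batch 0, averaged over $k^*$, is at most $4\epsilon_0^2T/K=1/64$.

By Pinsker's and Jensen's inequalities, the safe arm is pulled at most $T_0(1/K+1/4)\le3T_0/4$ times on average. The expected reward in batch 0 is therefore at most $T_0/2-\sqrt{KT}/128$.

**Searching is not profitable.** We use the following inequality, valid for any $f\in[0,1]$:

$$\big(\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_Qf}\big)^2\le\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\mathrm{KL}(Q\,\|\,P).\tag{13}$$

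The first step is the triangle inequality in $L^2$, and the second is the standard Hellinger bound. It follows that each of the two expectations is at most twice the other plus $2\,\mathrm{KL}(Q\,\|\,P)$.

Fix a batch $i\ge1$, and condition on $k^*$ and the history before the batch. Let $P_z$ be the law of play in the batch when the hidden pair is $z$. Let $Q$ be the law when there is no hidden pair. Let $M_z$ count the pulls of pair $z$, and put $M=\sum_zM_z$ and $\nu=\mathbb E_QM$.

The chain rule gives $\mathrm{KL}(Q\,\|\,P_z)\le16\epsilon_i^2\,\mathbb E_QM_z$. Since $N\ge8K$,

$$\frac1N\sum_z\Delta_i\,\mathrm{KL}(Q\,\|\,P_z)\le\frac{K\nu}{16N}\le\frac\nu{128}.$$

Apply (13) to $M_z/\Delta_i$ and to $M/(16\Delta_i)$. Using $N\ge16$, we get

$$\frac1N\sum_z\mathbb E_{P_z}M_z\le\frac{2\nu}N+\frac\nu{64}\le\frac{9\nu}{64},\qquad\frac1N\sum_z\mathbb E_{P_z}M\ge\frac\nu2-\frac\nu8=\frac{3\nu}8.$$

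The policy's gain over the safe arm in this batch is $\epsilon_i(2M_z-M)$. Its average expectation is at most $\epsilon_i\nu(9/32-3/8)\le0$.

Summing over batches, the policy's expected reward, averaged over the instances, is at most $T/2-\sqrt{KT}/128$. Fix one instance in which its expected reward is no larger. This choice does not depend on $S$.

**The oracles.** Let $A\subseteq[n]$ satisfy $2|A|+1\le S$. The oracle can stay on the safe arm except for the hidden pairs of the batches in $A$. By (12),

$$200\,R(S)\ge\sqrt{KT}+\sum_{i\in A}\max\Big\{d_i,\sqrt{KT/n}\Big\}.\tag{14}$$

We consider three cases.

*Case one: $S\le16$.* The condition $\|\varphi\|_V\le1$ gives $\varphi(S)\le16\sqrt{KT}$. Take $A=\emptyset$.

*Case two: $16<S\le4n$.* Let $A$ consist of the integers in $[S/8,S/4]$. There are at least $S/16$ of them, and each has $d_i\ge\varphi(S)/(2S)$. So the right side of (14) is at least $\varphi(S)/32$.

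*Case three: $S>4n$.* Take $A=[n]$. The right side of (14) is at least

$$\sqrt{KT}\,(1+\sqrt n)\ge\sqrt{KTS^*}/8\ge\varphi(S)/8.$$

In every case, $R(S)\ge\varphi(S)/6400$. ∎
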